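\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\lam}{\lambda}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rs}{\sqrt{\sigma}}

\title{\bf Multi-Cut Solutions of Hermitian Matrix Models\\
Are Either Periodic or Transcendental}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large $N$ hermitian one-matrix model with a real polynomial potential
is considered when the eigenvalues fill several cuts. The solution is
called periodic if the filling fractions are rational and equal to the
harmonic measures of the cuts. Away from phase transitions this is
exactly the condition for the recursion coefficients to obey a period-$q$
ansatz. We prove that periodicity characterizes exact solvability, in two
senses. For algebraic couplings and algebraic $t=n/N$, the end points of
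the cuts are all algebraic numbers if and only if the solution is
periodic. Between two phase transitions, they can all be expressed in $t$
by algebraic operations, quadratures, solutions of linear differential
equations and abelian functions if and only if the solution is periodic
throughout. The form of the periodic potentials is determined. A whole
phase with $s\ge2$ cuts can be periodic only if the potential has $s$
complex critical points, counted with multiplicity, on one level. A two
cut solution for a quartic potential is periodic only if the potential
is symmetric.
\end{abstract}

\section{Introduction}

The hermitian matrix model with a polynomial potential is exactly
solvable at large $N$ when its eigenvalues lie in one cut. The end points
obey algebraic equations \cite{BIPZ}, and the correlators follow from
them \cite{BZ}. Models with several cuts arise in two-dimensional gravity
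\cite{DDJT,BDJT}, and they remain of interest in string theory and
quantum chaos \cite{KRSST,PQ}.

For an even potential with two cuts the recursion coefficients have
period two \cite{CMM,DDJT}. Deo \cite{Deo} used this to obtain the
orthogonal polynomials and correlators in elementary form, and expressed
the hope that the solution would extend to more cuts. Buslaev and Pastur
\cite{BP} found explicit multi-cut solutions when the potential is the
square of a polynomial. For other potentials, numerical studies found
irregular recursion coefficients \cite{chaos}. These turned out to be
quasi-periodic \cite{DKMVZ,BDE,Pastur}, and the asymptotics of
polynomials and correlators are now known in terms of theta functions
\cite{DKMVZ,SBG}.

All these formulas take the end points as input. With $s$ cuts the end
points are defined only implicitly, by equations which include the
vanishing of $s-1$ hyperelliptic integrals. The presence of such
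integrals does not rule out an explicit solution, as the symmetric case
shows. The present paper determines exactly when the equations can be
solved. The answer is that some periodic ansatz must hold.

Two versions of this statement are proved. For algebraic couplings, a
solution which is not periodic has a transcendental end point. For
arbitrary real couplings, the end points in a phase which is not
periodic cannot all be classical functions of $t=n/N$. Here ``classical''
has the meaning used for the irreducibility of the Painlev\'e equations
\cite{Ume}. We also find the form of all periodic potentials, and show
that a potential whose complex critical values are distinct has no
periodic multi-cut phase. Earlier work gives solvable families, and
quasi-periodicity for generic couplings \cite{BP,Pastur}. To our
knowledge it contains no converse and no transcendence result.

The main tools come from outside matrix model theory. The link between
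rational harmonic measures and the polynomial Pell equation goes back to
Abel (see \cite{Bog}). The arithmetic statement rests on W\"ustholz's
analytic subgroup theorem \cite{Wus}, applied to periods of curves as in
\cite{HW,KL}. The functional statement uses Deligne's theorems on
monodromy \cite{Del1,Del2} and an argument modelled on Manin's theorem of
the kernel \cite{Manin}. The idea of comparing a connection along one
trajectory with the full connection is familiar from \cite{BCFN}. The
matrix model contributes two facts: the integral over every gap
vanishes, and all cuts grow with $t$.

Section 2 fixes notation and states the results. Section 3 treats the
periodic ansatz, and section 4 the variation of the end points. The two
transcendence statements are proved in sections 5 and 6. Section 7
examines which phases are periodic, and section 8 lists what remains open.

\section{Notation, Conventions and Results}

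Let $V(\lam)=\sum_{k=1}^d g_k\lam^k/k$ be real, with $d$ even and
$g_d>0$. The monic orthogonal polynomials for the weight $e^{-NV}$ obey
$\lam P_n=P_{n+1}+S_nP_n+R_nP_{n-1}$. Take $n\times n$ hermitian
matrices with weight $\exp(-N\,{\rm Tr}\,V(M))$, and let $N\to\infty$
with $n/N\to t>0$. The eigenvalue measure $N^{-1}\sum\delta_{\lam_i}$
tends to a measure $\mu_t$ of mass $t$. It is characterized by the
property that
$V_{\rm eff}(\lam)=V(\lam)-2\int\log|\lam-\nu|\,d\mu_t(\nu)$
attains its minimum at every point of the support $E$.

By \cite{DKM}, $E$ consists of finitely many disjoint cuts
$E_j=[e_{2j-1},e_{2j}]$, $1\le j\le s$, with $e_1<\dots<e_{2s}$. Put
$\sigma=\prod_i(\lam-e_i)$ and take $\rs\sim\lam^s$ at infinity. Then
\begin{equation}
y(\lam)\equiv V'(\lam)-2\int\frac{d\mu_t(\nu)}{\lam-\nu}
=V'(\lam)-2\sum_{k\ge0}\frac{m_k}{\lam^{k+1}}=h(\lam)\rs .
\label{y}
\end{equation}
Here $h=(V'/\rs)_+$, and $(\ )_+$ denotes the polynomial part at
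infinity. Thus the moments $m_k=\lim N^{-1}\langle{\rm Tr}\,M^k\rangle$,
including $m_0=t$, are polynomials over $\Q$ in the couplings and end
points. Since $y=V_{\rm eff}'$ off $E$,
\begin{equation}
\int_{e_{2j}}^{e_{2j+1}}y\,d\lam=0,\qquad 1\le j\le s-1 .
\label{gap}
\end{equation}

The filling fractions are $\epsilon_j=\mu_t(E_j)/t$. The harmonic measure
$\omega_j$ is the mass given to $E_j$ by the equilibrium probability
measure of $E$ with no external field. That measure has Cauchy transform
$p/\rs$, where $p$ is the monic polynomial of degree $s-1$ for which
\begin{equation}
\Omega=p(\lam)\,d\lam/\rs
\end{equation}
has zero integral over each gap. We call the solution {\em periodic} if
\begin{equation}
\epsilon_j=\omega_j\in\Q,\qquad 1\le j\le s .
\label{per}
\end{equation}
The name is justified in section 3.

A value of $t$ is {\em regular} if $h$ has no zero on $E$ and
$V_{\rm eff}$ attains its minimum only on $E$. The other values form a
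discrete closed subset of $(0,\infty)$ \cite{KM}. A {\em phase} is a
maximal interval of regular values. In a phase $s$ is constant and the
end points are analytic in $t$ \cite{KM}. A phase is called periodic if
(\ref{per}) holds at each of its points.

A function meromorphic near a point is {\em classical} \cite{Ume} if it
is obtained from rational functions of $t$ by finitely many of the
following steps, applied to functions already obtained:
\begin{itemize}
\item arithmetic operations, differentiation and integration;
\item solving an algebraic equation, or a linear differential equation
of any order, with these functions as coefficients;
\item substituting these functions into an abelian function with a fixed
period lattice.
\end{itemize}
Elementary and Liouvillian functions are classical. So are elliptic
integrals and hypergeometric functions of classical arguments. Passing
to an inverse function is not one of the steps.

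\begin{theorem}
Let the couplings and $t$ be algebraic numbers and let $s\ge2$. No
regularity is assumed. The following are equivalent:
{\rm(i)} the solution is periodic;
{\rm(ii)} all end points are algebraic;
{\rm(iii)} $m_1,\dots,m_{s-1}$ are all algebraic.
\end{theorem}

\begin{theorem}
Let the couplings be any real numbers as above, and let $I$ be a phase
with $s\ge2$. The following are equivalent:
{\rm(i)} $I$ is periodic;
{\rm(ii)} for uncountably many $t\in I$ all the $\omega_j$ are rational;
{\rm(iii)} all end points are algebraic functions of $t$;
{\rm(iv)} $m_1,\dots,m_{s-1}$ are all classical functions of $t$ near
some point of $I$.
\end{theorem}

These are proved in sections 4--6. The next two results, proved in
sections 3 and 7, describe the periodic case.

\begin{theorem}
The solution is periodic with $q\omega_j\in\Z$ for all $j$ if and only
if there are a number $\Lambda>0$ and real polynomials $T,U,Q$, with
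$T,U$ monic and $\deg T=q$, such that
\begin{equation}
T^2-\sigma U^2=4\Lambda,\qquad
V=\frac{t}{2q\Lambda}\,T^2+\big(Q\,\sigma^{3/2}\big)_+ +{\rm const}.
\label{list}
\end{equation}
\end{theorem}

\begin{theorem}
{\rm(a)} If a phase with $s\ge2$ cuts is periodic, then for some
$\ell\in\C$ the polynomials $V-\ell$ and $V'$ have a common factor of
degree $s$.

{\rm(b)} If in addition $s=d/2$, the largest possible number, then
$V-\min V$ is the square of a real polynomial.

{\rm(c)} For $d=4$, a two cut solution at a given $t$ is periodic if and
only if $V$ is symmetric about some point.
\end{theorem}

In particular, if $V$ has $d-1$ distinct complex critical values, then
all four conditions of Theorem 2 fail in each of its multi-cut phases.

As an example, add a linear term to the double well of \cite{Deo}, so
that $V=g_1\lam+g_2\lam^2/2+g_4\lam^4/4$, and suppose there are two cuts.
For $g_1=0$ the end points are
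$\pm(-g_2/g_4\pm2\sqrt{t/g_4})^{1/2}$. For every $g_1\ne0$, the moment
$m_1$ is not a classical function of $t$, and it is a transcendental
number whenever $g_1,g_2,g_4$ and $t$ are algebraic.

\section{Recurrence Relation}

We first relate (\ref{per}) to the recursion coefficients. Rescale $V$
so that $t=1$, and assume this value is regular. Regard $\epsilon$ and
$\omega$, with the last component dropped, as points of the torus
$(\mathbb R/\Z)^{s-1}$. By \cite{DKMVZ}, in the form given in
\cite[\S2.2]{Pastur}, there are continuous functions
$\mathcal R,\mathcal S$ on the torus such that for fixed $k$
\begin{equation}
R_{N+k}=\mathcal R(N\epsilon+k\omega)+o(1),\qquad
S_{N+k}=\mathcal S(N\epsilon+k\omega)+o(1).
\end{equation}
The map $\theta\mapsto(\mathcal R(\theta+k\omega),
\mathcal S(\theta+k\omega))_{k\in\Z}$ is the one-to-one parametrization
of the finite-gap Jacobi matrices with spectrum $E$ \cite{Teschl}.

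The period-$q$ ansatz says that $R_{N+k}$ and $S_{N+k}$ depend
asymptotically only on $N+k$ modulo $q$; in \cite{Deo}, $q=2$. It
therefore holds exactly when $N\epsilon+k\omega$ has the same property.
Comparing $(N,k)$ with $(N+1,k-1)$ and with $(N,k+q)$, we see that this
means $\epsilon=\omega$ and $q\omega=0$ on the torus, which is
(\ref{per}). This interpretation is not used in the proofs.

Let $\Sigma$ be the compact Riemann surface of $\rs$, of genus $s-1$,
and let $\Sigma^\circ=\Sigma\setminus\{\infty_+,\infty_-\}$. A basis of
$H_1(\Sigma^\circ,\Z)$ consists of the loops $A_1,\dots,A_s$ around the
cuts on the first sheet and the cycles $B_1,\dots,B_{s-1}$ lying over
the gaps. We have
\begin{equation}
\oint_{A_j}y\,d\lam=-4\pi i\,t\epsilon_j,\quad
\oint_{A_j}\Omega=2\pi i\,\omega_j,\quad
\oint_{B_j}y\,d\lam=\oint_{B_j}\Omega=0 .
\label{periods}
\end{equation}
So $\epsilon=\omega$ if and only if $y\,d\lam+2t\Omega$ is exact. The
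holomorphic differentials are $b(\lam)d\lam/\rs$ with $\deg b\le s-2$.
We often use the fact that
\begin{equation}
\mbox{a holomorphic differential with zero $B$-periods is zero.}
\label{fact}
\end{equation}
Indeed, the real and imaginary parts of $b$ would each have a zero in
every gap.

To prove Theorem 3, suppose $q\omega_j\in\Z$ for all $j$. Then
$w=\exp(q\int_{e_{2s}}\Omega)$ is single valued on $\Sigma$, has its only
pole at $\infty_+$, and goes to $1/w$ when the sheets are exchanged. With
$\Lambda={\rm cap}(E)^{2q}$, where cap is logarithmic capacity, this gives
\begin{equation}
2\sqrt\Lambda\,w=T+U\rs,\qquad T^2-\sigma U^2=4\Lambda,\qquad T'=qUp
\label{pell}
\end{equation}
for real monic $T,U$. Here $T$ is the polynomial part of
$\lam^q\exp(q\int_\infty^\lam(\Omega-d\lam/\lam))$. So $\Lambda$ and the
coefficients of $T,U$ are polynomials in those of $\sigma,p$.
Conversely, given the first equation in (\ref{list}), define $w$ by
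(\ref{pell}). It is real and nonzero over the gaps, so $d\log w$ has zero
$B$-periods. By (\ref{fact}), $d\log w=q\Omega$, and hence
$q\omega_j\in\Z$.

Assuming (\ref{pell}), put $V_0=tT^2/(2q\Lambda)$ and
$y_0=tT'U\rs/(q\Lambda)$. Then $(y_0)_+=V_0'$, and
\begin{equation}
y_0\,d\lam=\frac tq\,(w-w^{-1})^2\,d\log w
=\frac t{2q}\,d(w^2-w^{-2})-2t\Omega .
\end{equation}
Thus $\epsilon=\omega$ if and only if $(y-y_0)d\lam$ is exact, that is,
$y-y_0=(Z\rs)'$ for a polynomial $Z$. The left side vanishes at the end
points, which forces $Z=Q\sigma$. Taking polynomial parts gives
(\ref{list}). Conversely, if (\ref{list}) holds, then
$y-y_0-(Q\sigma^{3/2})'$ is a polynomial times $\rs$ which tends to zero
at infinity. It therefore vanishes. This proves Theorem 3.

The case $Q=0$, $U=1$ is the family of \cite{BP}. The term with $Q$
shows that period two does not require symmetry. Take $t=\Lambda=1$,
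$T=\lam^2-3$, $\sigma=T^2-4$ and $Q=\varepsilon(\lam^2+\lam)$ with
$\varepsilon>0$ small. The function $y_0+(Q\sigma^{3/2})'$ defines a
positive density of mass one on $\{1\le\lam^2\le5\}$. Measured from its
value on the cuts, $V_{\rm eff}$ differs from that of $V_0$ by
$Q\sigma^{3/2}$ off the cuts. This is positive for $\lam^2>5$. In the gap
it is dominated by the unperturbed term, which is at least a positive
constant times $|\sigma|^{3/2}$. So we have a regular period-two solution
for a potential of degree eight with no reflection symmetry.

\section{Variation of the End Points}

Let $F$ be a field of numbers, or of meromorphic functions of $t$,
containing the couplings and end points. Recall that an element of $F$
is algebraic over a subfield if it is killed by every derivation which
kills that subfield. Let $\delta$ be a derivation of $F$ killing the
couplings, and set $\delta\lam=0$. From (\ref{y}),
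\begin{equation}
\delta y=-2\sum_{k\ge0}\frac{\delta m_k}{\lam^{k+1}}=\frac{a(\lam)}{\rs},
\qquad a(e_i)=-\tfrac12h(e_i)\sigma'(e_i)\,\delta e_i ,
\label{var}
\end{equation}
where $a=\sigma\,\delta h+\frac12h\,\delta\sigma$ is a polynomial. If
$\delta t=0$, then $\delta y\,d\lam$ is holomorphic. If $\delta y=0$,
then $\delta e_i=0$, because the $e_i$ are roots of the polynomial $y^2$.

Suppose $\delta$ kills $t,m_1,\dots,m_{s-1}$. Then $a\to0$ at infinity,
so $a=0$. Hence
\begin{equation}
\mbox{the $e_i$ are algebraic over }\ \Q(g_1,\dots,g_d,t,m_1,\dots,m_{s-1}).
\label{mom}
\end{equation}
This proves the equivalence of (ii) and (iii) in Theorem 1.

Suppose next that the solution is periodic. Then
$y\,d\lam=d(Z\rs)-(2t/q)\,d\log w$ for a polynomial $Z$. Enlarge $F$ to
contain all the coefficients in this identity. If $\delta t=0$, applying
$\delta$ shows that $\delta y\,d\lam$ is exact. Being holomorphic, it is
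zero. So the end points are algebraic over $\Q(g_1,\dots,g_d,t)$, which
proves (i)$\Rightarrow$(ii) in Theorem 1.

Now work in a phase, and write $D=d/dt$. Differentiating (\ref{gap}) and
using (\ref{fact}) and (\ref{var}) gives the known formulas \cite{BR,KM}
\begin{equation}
Dy\,d\lam=-2\Omega,\qquad De_i=\frac{4p(e_i)}{h(e_i)\sigma'(e_i)} .
\label{flow}
\end{equation}
All zeros of $p$ lie in the open gaps. Since $\mu_t$ and the equilibrium
measure of $E$ are both positive, $p/h>0$ on $E$. So the cuts grow with
$t$, and the form
\begin{equation}
\mathcal B(a,b)=\sum_{i=1}^{2s}
\frac{p(e_i)\,a(e_i)\,b(e_i)}{h(e_i)\,\sigma'(e_i)^2}
\end{equation}
is positive definite on real polynomials of degree at most $s-2$. In
particular its determinant is nonzero.

For differentials without residues, put
$\langle\phi,\psi\rangle=\sum{\rm res}\,(\psi\int\phi)$. Up to a constant
factor this is the cup product on $H^1(\Sigma)$. Let
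$\psi=b\,d\lam/\rs$ be holomorphic. Let $f$ be either $p$ or a polynomial
of degree at most $s-2$. Then $\delta(f\,d\lam/\rs)$ has poles only at the
$e_i$, where its primitive has polar part $-f(e_i)\delta e_i/\rs$. Its
pairing with $\psi$ is therefore
$-2\sum_i\delta e_i\,f(e_i)b(e_i)/\sigma'(e_i)$. With (\ref{var}) and
(\ref{flow}) this gives
\begin{align}
\langle\delta\Omega,\psi\rangle&=4\mathcal B(a,b)
&&\mbox{if }\delta t=0,\ \delta y=a/\rs,\label{B1}\\
\langle D(f\,d\lam/\rs),\psi\rangle&=-8\mathcal B(f,b)
&&\mbox{if }\deg f\le s-2.\label{B2}
\end{align}

In Theorem 2, (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(iv) are clear.
Assume (ii). The analytic functions $\omega_j$ are then rational
constants, so $q\Omega=d\log(T+U\rs)$ with coefficients in the field
generated over $\C(t)$ by the $e_i$ and the coefficients of $p$. For any
derivation $\delta$ of this field over $\C(t)$, the differential
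$\delta\Omega$ is exact. By (\ref{B1}), $a=0$, so $\delta e_i=0$. This
proves (iii).

\section{Algebraic Couplings}

We prove (ii)$\Rightarrow$(i) in Theorem 1. We use the analytic subgroup
theorem in the following form (\cite{Wus}; see also \cite[Ch.~6]{HW}).
\begin{quote}
Let $\mathcal J$ be a connected commutative algebraic group over
$\bar\Q$. Let $u\in{\rm Lie}\,\mathcal J(\C)$ be such that $\exp u$ is an
algebraic point. Then the smallest subspace defined over $\bar\Q$ which
contains $u$ is the Lie algebra of an algebraic subgroup.
\end{quote}

By hypothesis $\Sigma$ and $y\,d\lam$ are defined over $\bar\Q$. Let
$\mathcal J$ be the generalized Jacobian of $\Sigma$ with modulus
$(d+1)(\infty_++\infty_-)$. It has the following properties
\cite[Ch.~V]{Serre}. It is an extension of the Jacobian $J$ by a
connected linear group whose torus has dimension one. There is a morphism
$\Sigma^\circ\to\mathcal J$ which identifies the invariant one-forms with
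the differentials having poles of order at most $d+1$ at $\infty_\pm$ and
no others. The kernel of $\exp$ is $H_1(\Sigma^\circ,\Z)$, paired with
these forms by integration.

So $y\,d\lam$ is the pullback of an invariant form $\eta$ defined over
$\bar\Q$. Each $B_j$ is a vector $u_j$ with $\exp u_j=0$, and
$\eta(u_j)=0$ by (\ref{gap}). Apply the theorem to each $u_j$ and add the
resulting subgroups. We obtain a connected algebraic subgroup
$\mathcal J'$ with
\begin{equation}
u_1,\dots,u_{s-1}\in{\rm Lie}\,\mathcal J'(\C)\subset\ker\eta .
\end{equation}

By (\ref{fact}) the images of the $u_j$ span ${\rm Lie}\,J$. Hence
$\mathcal J'$ maps onto $J$, and $\mathcal J/\mathcal J'$ is a quotient
of the linear part of $\mathcal J$. It is thus a product of additive
groups and at most one multiplicative group. The form $\eta$ descends to
this quotient. Pulling back to the curve,
\begin{equation}
y\,d\lam=df+c\,d\log w ,
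\end{equation}
where $c$ is a constant and $f,w,1/w$ are regular algebraic functions on
$\Sigma^\circ$.

The residue of $y\,d\lam$ at $\infty_+$ is $2t\ne0$. So $c\neq0$ and,
after inverting $w$ if necessary, $w$ has a pole of some order $q\ge1$
there. The differential $d\log w-q\Omega$ is holomorphic and has zero
$B$-periods, so it vanishes. This gives $q\omega_j\in\Z$. Comparing
residues gives $cq=-2t$. Thus $y\,d\lam+2t\Omega$ is exact, and
$\epsilon=\omega$. Theorem 1 is proved.

\section{Closed Forms}

It remains to prove (iv)$\Rightarrow$(i) in Theorem 2. By (\ref{mom})
the end points are classical. We shall remove the transcendental steps
in their construction one at a time, and then treat the algebraic case.
The following known results are used.

\medskip\noindent
(K) \cite[Ch.~VI]{Kol}, \cite{Ume}. Let $K$ be an algebraically closed
differential field of characteristic zero, with derivation $D$ and
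constants $k$. Adjoin, without new constants, either a fundamental system
of a linear differential equation over $K$, or a point of an abelian
variety over $k$ whose logarithmic derivative is defined over $K$. The
result is the function field $K(H)$ of a connected algebraic group $H$
over $k$. The left invariant vector fields of $H$, as derivations of
$K(H)$ over $K$, commute with $D$.

\medskip\noindent
(D) \cite[\S4]{Del1}, \cite[1.13]{Del2}. Take a smooth projective family
of curves over a smooth connected complex variety $Y$. Suppose that the
Zariski closure $G_1$ of its monodromy on $H^1$ is connected. Then:
\begin{enumerate}
\item[(D1)] $G_1$ is semisimple.
\item[(D2)] The space $\mathcal F$ of invariants is a sub-Hodge
structure. It is the pullback of $H^1(X)$ under a homomorphism from the
family of Jacobians onto a constant abelian variety $X$.
\item[(D3)] There is a decomposition
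$H^1\otimes\C=\bigoplus\mathcal V_\alpha\otimes W_\alpha$ compatible with
Hodge types. The $\mathcal V_\alpha$ are non-isomorphic irreducible local
systems carrying polarized complex variations of Hodge structure, and the
$W_\alpha$ are constant graded spaces.
\end{enumerate}

\noindent
(a). {\em The fields.} Include a full fundamental system for each linear
equation in the construction, and all coordinates of each point on an
abelian variety. Let $F$ be the differential field generated over $\Q$ by
$t$, the couplings, and the finitely many functions and constants which
occur. It is countable. Choose $t_1\in I$ in the common domain which is
not a zero or pole of any nonzero element of $F$. Only countably many
points are excluded.

An irreducible polynomial over $F$ has distinct roots at $t_1$. So the
algebraic closure $\bar F$ consists of germs holomorphic at $t_1$, and
evaluation at $t_1$ embeds $\bar F$ in $\C$. Let $k$ be the field of
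constants of $\bar F$. By (K) there is a chain
\begin{equation}
k\subset K_0=\overline{k(t)}\subset K_1\subset\dots\subset K_m=\bar F
\label{chain}
\end{equation}
in which each pair $K\subset K'$ of consecutive fields has
$K'=\overline{K(H)}$. The Lie algebra $\mathfrak h$ of $H$ commutes with
$D$ and spans the derivations of $K'$ over $K$. For the first pair, $H$
is the additive group and $\mathfrak h=kD$. In (b) and (c) we fix a pair
for which the end points lie in $K'$.

\medskip\noindent
(b). {\em An invariant subspace.} Derivations of $K'$ act on the de Rham
cohomology $H^1(\Sigma^\circ/K')$ by differentiating forms at fixed
$\lam$. This is the Gauss--Manin connection, and it is flat. Let $v$ be
the class of $y\,d\lam$, and let $L$ be the $K'$-span of
$v,Dv,D^2v,\dots$. By (\ref{flow}), $L$ contains the class of $\Omega$.

Let $\xi$ be the exterior product of a basis of $L$. Then
$D\xi=\alpha\xi$ with $\alpha\in K'$. Let $\mathcal E$ be the span of all
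$\delta_1\cdots\delta_j\xi$ with $j\ge0$ and $\delta_i\in\mathfrak h$,
and let $r$ be its dimension. Since $D$ commutes with $\mathfrak h$,
\[
D(\delta_1\cdots\delta_j\xi)=\alpha\,\delta_1\cdots\delta_j\xi
+\mbox{terms with fewer derivatives of }\xi .
\]
Hence $\det\mathcal E$ has a generator $\zeta$ with
$D\zeta=r\alpha\zeta$. Define $\beta$ by
$\delta\zeta=r\beta(\delta)\zeta$.

By flatness of $\det\mathcal E$, the operators $\tilde D=D-\alpha$ and
$\tilde\delta=\delta-\beta(\delta)$ have the same commutation relations
as $D$ and $\delta$. The vectors
$\tilde\delta_1\cdots\tilde\delta_j\xi$ span $\mathcal E$ and are killed
by $\tilde D$. Choose a basis among them. In this basis the matrix of
each $\tilde\delta$ has entries killed by $D$, and so is constant.

All these objects are defined over a finite extension of $K(H)$. Write it
as the function field of a smooth $K$-variety $Y$, \'etale over $H$.
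Shrink $Y$ so that the objects are regular, the bases remain bases, and
the $e_i$ remain distinct. Evaluation at $t_1$ makes $Y$ a connected
complex variety with a marked point $o$. It carries a family of curves
whose fibre at $o$ is the curve of the matrix model at $t_1$.

Let $G$ be the Zariski closure of the monodromy of this family on
$H^1(\Sigma^\circ)$. Passing to a finite cover of $Y$, we may assume $G$
is connected. Let $G_*$ be the last term of its derived series. It is a
normal subgroup, defined over $\Q$ and equal to its own commutator group.
By (D1) it maps onto $G_1$.

The operators $\tilde\delta$ define a connection on $\mathcal E$ which is
pulled back from $H$, because its matrices are constant in an invariant
frame. Since $\pi_1(H)$ is abelian, so is the monodromy. Restoring
$\beta$ only multiplies the monodromy by scalars. Therefore $G_*$ acts
trivially on $\mathcal E$. It fixes $\xi$, and so it preserves the fibre
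of $L$ at every point near $o$.

\medskip\noindent
(c). {\em The subspace is fixed pointwise.} At $o$, let
$\mathcal A\subset H^1(\Sigma^\circ)$ be the rational subspace of classes
with zero $B$-periods. Differentiating (\ref{gap}) repeatedly in $t$
shows that $L_o\subset\mathcal A$. The largest $G_*$-stable subspace of
$\mathcal A$ is rational and contains $L_o$. Its intersection
$\mathcal W$ with $H^1(\Sigma)$ is $G_1$-stable. By (\ref{fact}),
$\mathcal W$ contains no nonzero holomorphic class.

Consider an irreducible subrepresentation of $\mathcal W\otimes\C$. In
the notation of (D3) it has the form $\mathcal V_\alpha\otimes z$ with
$z\in W_\alpha$. If $\mathcal V_\alpha$ had two Hodge types, then
$W_\alpha$ would have only one, and $\mathcal V_\alpha\otimes z$ would
contain a nonzero holomorphic class. So $\mathcal V_\alpha$ has one Hodge
type, and it is unitary. The monodromy on $\mathcal W$ is thus bounded.
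It also preserves a lattice, so it is finite. As $G_1$ is connected, it
acts trivially on $\mathcal W$.

It follows that $G_1$ acts trivially on $L\cap H^1(\Sigma)$ at $o$. These
subspaces have codimension one in $L$ and vary continuously, and
representations of a semisimple group are rigid. So the same holds near
$o$. Monodromy preserves residues, so $G_*$ acts unipotently on $L$.
Being its own commutator group, it acts trivially.

Let $\mathcal I$ be the local system of $G_*$-invariants in
$H^1(\Sigma^\circ)$. It is defined over $\Q$, and we have shown that
\begin{equation}
\mbox{$v$ and $\Omega$ are sections of $\mathcal I$ near $o$,}\qquad
\mathcal I\cap H^1(\Sigma)=\mathcal F .
\label{inv}
\end{equation}

\noindent
(d). {\em Removing one step.} Suppose $K\supset K_0$, so that $t$ is
constant on $Y$. Let $\delta\in\mathfrak h$. We claim that
$\langle\delta\Omega,\psi\rangle=0$ at $o$ for every holomorphic $\psi$.
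The class $\delta\Omega$ has no residue, so it lies in $\mathcal F$ by
(\ref{inv}). Since $H^1(\Sigma)=\mathcal F\oplus\mathcal F^\perp$ as Hodge
structures, it is enough to take $\psi\in\mathcal F$.

By (D2), such a $\psi$ comes from an invariant form $\psi_X$ on $X$. It
extends to an algebraic family of holomorphic differentials with constant
periods. Let $\pi:Y\to X$ be the image of the divisor
$\infty_+-\infty_-$. Riemann's bilinear relation expresses
$\int_{\infty_-}^{\infty_+}\psi$ through the periods of $\psi$ and
$\Omega$. Differentiating it gives
\begin{equation}
(\pi^*\psi_X)(\delta)=\delta\!\int_{\infty_-}^{\infty_+}\psi
=\pm\langle\delta\Omega,\psi\rangle ,
\end{equation}
with a fixed sign.

On the other hand, $v+2t\Omega$ has no residue, so
$\Phi=\langle v+2t\Omega,\psi\rangle$ is a regular algebraic function on
$Y$. By (\ref{var}) the class $\delta v$ is holomorphic, and so it pairs
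to zero with $\psi$. Hence
$\delta\Phi=2t\langle\delta\Omega,\psi\rangle$. This holds for all
$\delta\in\mathfrak h$, so
\begin{equation}
d\Phi=\pm2t\,\pi^*\psi_X .
\end{equation}
A map to an abelian variety extends to a smooth compactification of $Y$.
So $d\Phi$ has no poles there. Then $\Phi$ has none either, and it is
constant. This proves the claim.

By (\ref{B1}), $\delta y=0$ at $t_1$. Evaluation at $t_1$ is injective,
so $\delta y=0$ and $\delta e_i=0$ in $K'$. As $\delta\in\mathfrak h$ was
arbitrary, the end points lie in $K$. Descending the chain (\ref{chain}),
we find that they lie in $K_0$.

\medskip\noindent
(e). {\em The algebraic case.} Apply (b) and (c) to $k\subset K_0$. Now
$Y$ is a curve with local coordinate $t$. If $\mathcal F\ne0$, then by
(D2) there is a nonzero family of holomorphic differentials
$f\,d\lam/\rs$ with constant periods. This contradicts (\ref{B2}), since
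$\mathcal B$ is nondegenerate. So $\mathcal F=0$.

By (\ref{inv}), $\mathcal I$ is then a rational line containing both $v$
and $\Omega$. Since $\sum\epsilon_j=\sum\omega_j=1$, the periods
(\ref{periods}) give $\epsilon_j=\omega_j\in\Q$ at $t_1$. There are
uncountably many choices of $t_1$, and $\epsilon_j,\omega_j$ are analytic
on $I$. So they are equal rational constants. Theorem 2 is proved.

\section{Periodic Phases}

We prove the three parts of Theorem 4.

\medskip\noindent
(a). In a periodic phase we have (\ref{pell}) and
\begin{equation}
h\rs=(Z\rs)'-2t\,p/\rs ,\qquad Z=(V/\rs)_+ .
\label{exact}
\end{equation}
The formula for $Z$ follows from $Z\rs=V+O(1)$ at infinity. By Theorem 2
and (\ref{flow}), all coefficients in these identities are algebraic
functions of $t$. They are thus meromorphic on a compact Riemann surface.
The cuts grow strictly with $t$, so $\Lambda={\rm cap}(E)^{2q}$ is not
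constant. It therefore has a zero on this surface.

Take a sequence of points tending to that zero. At each one let $\rho$ be
the maximum of $1$ and the moduli of the roots of $\sigma$ and $T$.
Divide all roots by $\rho$, and replace $V(\lam)$, $t$, $\Lambda$ by
$\rho^{-d}V(\rho\lam)$, $\rho^{-d}t$, $\rho^{-2q}\Lambda$. The identities
are preserved. The polynomials $U$ and $p$ stay bounded because they
divide $T'$. So do $h$, $Z$ and $t$, which depend polynomially on $V$ and
$\sigma$. Pass to a limit along a subsequence.

In the limit $\Lambda=0$, so $\sigma=\tau^2$, where $\tau=T/U$ is a
polynomial of degree $s$. Also $p/\tau=T'/(qT)$, so every root of $T$ is
a root of $\tau$. Equation (\ref{exact}) becomes
\begin{equation}
h\tau=(Z\tau)'-\frac{2t}{q}\,\frac{T'}{T}.
\end{equation}
The last term must have no poles, so $t=0$. Moreover $h\tau=(h\rs)_+=V'$.
Hence $Z\tau=V-\ell$ for a constant $\ell$, and $\tau$ divides both $V'$
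and $V-\ell$.

If $\rho\to\infty$, the limiting potential is a multiple of $\lam^d$.
Then $\tau=\lam^s$, and all roots of $\sigma$ and $T$ are zero. This
contradicts the choice of $\rho$. So we may assume that $\rho$ has a
finite limit, and undoing the scaling proves (a).

\medskip\noindent
(b). By (\ref{gap}), $h$ has a zero in each open gap. Since
$\deg h=d-1-s$, we have $s\le d/2$. If $s=d/2$, these zeros are simple and
there are no others. Then $V_{\rm eff}$ has a single maximum in each gap
and is monotone beyond the outer cuts, so $t$ is regular.

Let $t_0$ be the lower end of a periodic phase with $s=d/2$. The
measures $\mu_t$ increase continuously with $t$, and the intersection of
their supports is the set of global minima of $V$ \cite{BR}. Suppose
$t_0>0$. As $t\downarrow t_0$ the cuts shrink, and each retains mass
$t_0\epsilon_j>0$. So there are still $d/2$ cuts at $t_0$. Then $t_0$ is
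regular, contrary to its definition. Hence $t_0=0$, and each cut contains
a global minimum of $V$. The polynomial $V-\min V$ thus has $d/2$ real
double zeros, which proves (b).

\medskip\noindent
(c). A symmetric potential gives $\epsilon_j=\omega_j=\frac12$.
Conversely, suppose the solution is periodic. Shift $\lam$ so that
$\sum e_i=0$. Then $\sigma=\lam^4+a\lam^2+b\lam+c$ with $a<0$, and
$y=g_4(\lam-z)\rs$. Equation (\ref{exact}) reads
\begin{equation}
g_4(\lam-z)\sigma+2tp=Z'\sigma+\tfrac12Z\sigma' .
\end{equation}
The terms in $\lam^5$ and $\lam^4$ give
$Z=g_4(\lam^2/4-z\lam/3)+{\rm const}$. The term in $\lam^2$ then gives
\begin{equation}
8az=9b .
\label{quartic}
\end{equation}

Now $b=(e_1+e_2)(e_1+e_3)(e_2+e_3)$, and the first two factors are
negative. Suppose $b>0$, so that $e_2+e_3>0$. If $\lam>0$ and $-\lam$ lies
in the gap, then $\lam$ does too, and $\sigma(\lam)>\sigma(-\lam)>0$. By
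(\ref{gap}), $z$ is the mean of $\lam$ over the gap with weight $|\rs|$.
So $z>0$, which contradicts (\ref{quartic}). Reflection excludes $b<0$.
Hence $b=z=0$, and $V'=(y)_+$ is odd. This proves (c).

\section{Conclusion}

For real polynomial potentials, the periodic ansatz on which the two cut
solution of \cite{Deo} is built marks the exact limit of explicit
solvability. When condition (\ref{per}) holds, the end points are
algebraic over the couplings and $t$, and the potential has the form
(\ref{list}). When it fails at algebraic couplings and algebraic $t$, one
of the first $s-1$ moments is transcendental. When it fails anywhere in a
phase, one of these moments is not a classical function of $t$. In such a
phase some frequency $\omega_j$ is irrational for all but countably many
$t$. For a sextic potential, for instance, this applies to every three
cut phase unless there are three wells of equal depth.

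Two questions are not settled here. The potentials known to us which
have a whole periodic multi-cut phase are all compositions $W(T(\lam))$
of polynomials of degree at least two. Theorem 4 proves that this is
necessary when the number of cuts is maximal, but gives only a weaker
condition in general. Also, Theorem 1 concerns end points and moments. It
does not decide whether a filling fraction is irrational for a given
potential with algebraic couplings.

\begin{thebibliography}{99}
\bibitem{BIPZ} E. Br\'ezin, C. Itzykson, G. Parisi and J.-B. Zuber,
Commun. Math. Phys. {\bf 59} (1978) 35.
\bibitem{BZ} E. Br\'ezin and A. Zee, Nucl. Phys. {\bf B402} (1993) 613.
\bibitem{DDJT} K. Demeterfi, N. Deo, S. Jain and C.-I Tan,
Phys. Rev. {\bf D42} (1990) 4105.
\bibitem{BDJT} R. C. Brower, N. Deo, S. Jain and C.-I Tan,
Nucl. Phys. {\bf B405} (1993) 166.
\bibitem{KRSST} J. Kager, J. Rodrigues, R. Schiappa, M. Schwick and
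N. Tamarin, {\em Exact solutions to matrix models and string theories:
the local construction}, arXiv:2602.15101.
\bibitem{PQ} J. F. Pedraza and L.-C. Qu, {\em Recursion coefficients and
Krylov dynamics in polynomial random matrix models}, arXiv:2608.10072.
\bibitem{CMM} G. M. Cicuta, L. Molinari and E. Montaldi,
Mod. Phys. Lett. {\bf A1} (1986) 125;
L. Molinari, J. Phys. {\bf A21} (1988) 1.
\bibitem{Deo} N. Deo, {\em Orthogonal polynomials and exact correlation
functions for two cut random matrix models},
Nucl. Phys. {\bf B504} (1997) 609.
\bibitem{BP} V. Buslaev and L. Pastur, {\em A class of the multi-interval
eigenvalue distributions of matrix models and related structures}, in
Asymptotic Combinatorics with Application to Mathematical Physics,
Kluwer, 2002.
\bibitem{chaos} J. Jurkiewicz, Phys. Lett. {\bf B261} (1991) 260;
D. S\'en\'echal, Int. J. Mod. Phys. {\bf A7} (1992) 1491.
\bibitem{DKMVZ} P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin,
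S. Venakides and X. Zhou, Commun. Pure Appl. Math. {\bf 52} (1999) 1335.
\bibitem{BDE} G. Bonnet, F. David and B. Eynard,
J. Phys. {\bf A33} (2000) 6739.
\bibitem{Pastur} L. Pastur, J. Math. Phys. {\bf 47} (2006) 103303,
arXiv:math/0608719.
\bibitem{SBG} M. Shcherbina, J. Stat. Phys. {\bf 151} (2013) 1004;
G. Borot and A. Guionnet, {\em Asymptotic expansion of beta matrix models
in the multi-cut regime}, arXiv:1303.1045.
\bibitem{Ume} H. Umemura, {\em Birational automorphism groups and
differential equations}, Nagoya Math. J. {\bf 119} (1990) 1.
\bibitem{Bog} A. Bogatyrev, {\em Extremal Polynomials and Riemann
Surfaces}, Springer, 2012.
\bibitem{Wus} G. W\"ustholz, Ann. of Math. {\bf 129} (1989) 501.
\bibitem{HW} A. Huber and G. W\"ustholz, {\em Transcendence and Linear
Relations of 1-Periods}, Cambridge University Press, 2022.
\bibitem{KL} B. Klingler and L. Lerer, {\em Abelian differentials and
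their periods: the bi-algebraic point of view}, arXiv:2202.06031.
\bibitem{Del1} P. Deligne, {\em Th\'eorie de Hodge II},
Publ. Math. IH\'ES {\bf 40} (1971) 5.
\bibitem{Del2} P. Deligne, {\em Un th\'eor\`eme de finitude pour la
monodromie}, Progr. Math. {\bf 67}, Birkh\"auser, 1987, p.~1.
\bibitem{Manin} Yu. I. Manin, Izv. Akad. Nauk SSSR Ser. Mat. {\bf 27}
(1963) 1395.
\bibitem{BCFN} D. Bl\'azquez-Sanz, G. Casale, J. Freitag and J. Nagloo,
{\em A differential approach to Ax--Schanuel, I}, arXiv:2102.03384.
\bibitem{DKM} P. Deift, T. Kriecherbauer and K. T.-R. McLaughlin,
J. Approx. Theory {\bf 95} (1998) 388.
\bibitem{KM} A. B. J. Kuijlaars and K. T.-R. McLaughlin,
Commun. Pure Appl. Math. {\bf 53} (2000) 736.
\bibitem{Teschl} G. Teschl, {\em Jacobi Operators and Completely
Integrable Nonlinear Lattices}, Amer. Math. Soc., 2000, Chs.~8--9.
\bibitem{BR} V. S. Buyarov and E. A. Rakhmanov,
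Sb. Math. {\bf 190} (1999) 791.
\bibitem{Serre} J.-P. Serre, {\em Algebraic Groups and Class Fields},
Springer, 1988.
\bibitem{Kol} E. R. Kolchin, {\em Differential Algebra and Algebraic
Groups}, Academic Press, 1973.
\end{thebibliography}

\end{document}
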